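# Exact Minimax Limits of Risk-Sensitive Offline Reinforcement Learning under Combined Data and Deployment Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in risk-sensitive offline reinforcement learning (RL) evaluate the learned policy with the dataset held fixed. The return that a learning procedure delivers also depends on which dataset was drawn. We determine how well the static optimized certainty equivalent (OCE) of this return can be optimized.

For every OCE, the minimax suboptimality converges to an explicit constant. This constant is a lower bound at every sample size, and it is zero only for the mean and the entropic risk. For conditional value-at-risk (CVaR) at level $\alpha$ it equals $(1-\alpha)/(1+\sqrt{1-\alpha})^2$, almost a quarter of the return range when $\alpha$ is small.

Learning becomes possible when performance is averaged over sample sizes of order $T$. For every other OCE the minimax rate is then $(C/T)^{1/4}+\sqrt{CD/T}$, up to a logarithm in the second term and factors depending on the utility and horizon. Here $C$ is the single-policy concentrability and $D$ is the number of state–action pairs that an optimal policy uses per step. The leading term does not depend on the size of the MDP. We also give a reduction that applies with function approximation and yields the optimal exponent $3/4$ for online regret.

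## 1 Introduction

Risk-sensitive RL judges a policy by the whole distribution of its return. The OCE of Ben-Tal and Teboulle (2007) covers CVaR, mean–variance and the entropic risk, and its static form applies one OCE to the total return. H. Wang et al. (2026) asked whether offline RL can be provably efficient for a general OCE. As is usual in this literature, they measure the OCE of the learned policy conditionally on the data.

A user who adopts a learning procedure before the data arrive faces a different distribution. So does a regulator who sees outcomes from many sites, each trained on its own logs. Both face the mixture, over datasets, of the return laws of the learned policies. Following Besbes and Rieger (2026a,b), we call its OCE the *combined risk*.

For the mean, conditional guarantees control the combined risk. For CVaR they do not. Fix $\alpha\le1/2$. Let one action pay $1/2$, and let another pay $0$ with probability $\alpha/2$ and $1$ otherwise. Both have CVaR $1/2$. A learner that chooses each on half of all datasets is always optimal, yet the return it delivers has CVaR $3/8$. One might expect better tie-breaking or regularization to remove this loss, which leads to our question:

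<p align="center"><i>Can any offline algorithm make the OCE of the return it delivers approach the optimum, and at what rate?</i></p>

There are three difficulties. First, an algorithm may favor some actions deliberately, so an exact lower bound must force every algorithm into the worst mixing proportions. Second, a positive result needs independent runs to agree on the OCE budget, although the optimal budget is discontinuous in the MDP. Third, under single-policy coverage the values of most budgets cannot be estimated.

**Our Contributions.**

- We find the exact minimax limit $\gamma_u$ for every OCE. No algorithm beats it at any sample size, and it vanishes only for the mean and the entropic risk (Proposition 5, Theorem 8). In bandits, we obtain the exact limit for every continuous monotone criterion (Theorem 9).
- We find the minimax rate averaged over sample sizes. A deterministic polynomial-time algorithm reaches accuracy $\varepsilon$ with $\widetilde O(C/\varepsilon^4+CD/\varepsilon^2)$ trajectories for fixed utility and horizon. Both terms are necessary when $\gamma_u>0$ (Theorems 6 and 10).
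- We show that consistency on each fixed MDP is possible, but that for CVaR every algorithm converges arbitrarily slowly on some fixed MDP (Proposition 7, Theorem 11).
- We convert any learner that outputs a policy and a budget into one with small average combined suboptimality. Online, this turns $\sqrt K$ regret into $K^{3/4}$ combined regret, and that exponent is optimal (Theorems 10 and 12).

### 1.1 Related Works

Static CVaR and OCE objectives are solved by augmenting the state with a budget (Bäuerle and Ott, 2011; K. Wang et al., 2023, 2024). H. Wang et al. (2026) combine this with pessimism (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021). These guarantees are conditional on the data. Our results do not contradict them.

The closest work is on single-stage decisions under CVaR. Besbes and Rieger (2026a) separate a sample-risk premium from the conditional regret and trace it to misaligned CVaR thresholds. Besbes and Rieger (2026b) show that sample average approximation can be inconsistent for combined risk in the newsvendor problem. The criterion and the role of threshold alignment are theirs. We determine minimax values over all algorithms, for every OCE, in MDPs with partial coverage. Bandit criteria based on the empirical reward sequence (Sani et al., 2012; Cassel et al., 2018) penalize switching within a run, whereas combined risk penalizes disagreement between runs.

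Our methods draw on replicable learning. Random thresholds and the continuity argument for coin problems appear in Impagliazzo et al. (2022). Fixed-point obstructions appear in Chase et al. (2023) and Dixon et al. (2023). Linear programs with bounded density ratios are used in offline RL by Zhan et al. (2022) and Ozdaglar et al. (2023). The first part of Proposition 5 is a bounded-range relative of a theorem of Embrechts et al. (2021), that only entropic risk measures are both elicitable and Bayes.

## 2 Problem Setup

### 2.1 Offline Reinforcement Learning

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a horizon $H$ and an initial state $s_1$. Unknown kernels $\mathbb P_h(\cdot\mid s,a)$ generate the pair $(r_h,s_{h+1})$. Rewards are nonnegative, and the return $R=\sum_h r_h$ is at most $1$ under every policy.

Policies may be randomized and history-dependent. A policy $\pi$ has return law $\nu^\pi$ and occupancies $d_h^\pi(s,a)$. The dataset consists of $K$ independent trajectories of a behavior policy $\mu$.

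### 2.2 Optimized Certainty Equivalent

**Assumption 1.** The utility $u:\mathbb R\to\mathbb R$ is concave and nondecreasing, with $u(0)=0$ and $u(t)\le t$. It is $L$-Lipschitz on $[-1,1]$, where $L\ge1$.

Let $\mathcal P$ be the set of laws on $[0,1]$. For $X\sim\nu\in\mathcal P$, define
$$\phi_\nu(b)=b+\mathbb E\,u(X-b),\qquad \rho(\nu)=\sup_{b\in\mathbb R}\phi_\nu(b).$$
The slopes of $u$ are at least $1$ left of zero and at most $1$ right of zero. Hence the supremum is attained at a *budget* $b\in[0,1]$. Write $J(\pi,b)=\phi_{\nu^\pi}(b)$ and $z^*=\sup_\pi\rho(\nu^\pi)$.

**Property 2.**

1. Both $\phi_\nu(b)$ and $\rho(\nu)$ are monotone under stochastic dominance. Also $\rho(\delta_z)=z$ and $\rho(\nu)\le\mathbb EX$.
2. The OCE is convex under mixing of laws, and concave as a function of the random variable.
3. Both $\phi_\nu(b)$ and $\rho(\nu)$ are $L$-Lipschitz in $\nu$ for the Wasserstein distance $W_1$. On $[0,1]$, $\phi_\nu$ is concave with slopes in $[1-L,1]$.
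4. Moving mass $\theta$ from $0$ to $1$ increases $\rho(\nu)$ by at least $\theta\rho(\nu)$.

The first three items follow directly from the definition. For the fourth, at an optimal $b$ the gain is $\theta[u(1-b)-u(-b)]\ge\theta[u(1-b)+b]\ge\theta\rho(\nu)$.

**Definition 3 (Single-policy coverage).** The class $\mathfrak M(C,D)$ contains the pairs of an MDP and a behavior policy for which some optimal $\pi^*$ satisfies, for all $h$,
$$d_h^{\pi^*}\le C\,d_h^\mu\qquad\text{and}\qquad|\operatorname{supp}d_h^{\pi^*}|\le D .$$

One can always take $D=|\mathcal S||\mathcal A|$. A history-dependent policy may use several actions in one state, so $D=|\mathcal S|$ is not automatic.

### 2.3 Combined Risk

**Definition 4.** Suppose an algorithm returns $\widehat\pi$ from $K$ trajectories. Its *delivered law* is $\bar\nu_K=\mathbb E\,\nu^{\widehat\pi}$, where the expectation covers the data and any internal randomness. Its combined suboptimality, and the average of that quantity over sample sizes, are
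$$\mathrm{SubOpt}_K=z^*-\rho(\bar\nu_K),\qquad \overline{\mathrm{SubOpt}}_T=\frac1T\sum_{K=T}^{2T-1}\mathrm{SubOpt}_K .$$

The average describes a system that is retrained as its log grows. By convexity, $\mathrm{SubOpt}_K$ is at least the usual quantity $\mathbb E[z^*-\rho(\nu^{\widehat\pi})]$.

### 2.4 The Mixing Defect

For $z\in[0,1]$, define the *frontier* and the *mixing defect* by
$$\Psi_u(z)=\max_{b\in[0,1]}\ \inf_{\nu:\,\rho(\nu)\ge z}\phi_\nu(b),\qquad \gamma_u=\sup_{z\in[0,1]}\{z-\Psi_u(z)\}.$$
Appendix A shows that $\Psi_u(z)$ is the infimum of the OCE over mixtures of laws that each have OCE at least $z$.

**Proposition 5.** We have $\gamma_u=0$ if and only if, on $\mathcal P$, the OCE is the mean or an entropic risk $-\beta^{-1}\log\mathbb Ee^{-\beta X}$ with $\beta>0$. The standard examples have the following values.

| OCE | $u(t)$ on $[-1,1]$ | $\gamma_u$ |
|---|---|---|
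| Mean | $t$ | $0$ |
| Entropic risk | $(1-e^{-\beta t})/\beta$ | $0$ |
| Mean–variance, $\kappa\le1/2$ | $t-\kappa t^2$ | $\kappa^3/64$ |
| CVaR, $\alpha\in(0,1)$ | $\min\{t,0\}/\alpha$ | $(1-\alpha)/(1+\sqrt{1-\alpha})^2$ |

For CVaR the frontier is $\Psi_u(z)=z^2/(1-\alpha+\alpha z)$.

## 3 Offline RL under Combined Risk

**Algorithm.** Mixing near-optimal policies is harmless when they share a budget. We therefore compute a pessimistic policy for each budget, and choose among budgets with a score that fluctuates little.

Let $T$ be the largest power of two not exceeding $K$, and assume $T\ge H$. Set
$$n=\lfloor T/H\rfloor,\qquad c=C/n,\qquad \iota=4\log(2|\mathcal S||\mathcal A|HT),\qquad\mathcal X=\{0,1/T,\dots,1\}.$$
Split the first $nH$ trajectories into $H$ equal folds, and keep only the step-$h$ transitions of fold $h$. Let $N_h(s,a)$ count those in the *cell* $(h,s,a)$. Define the bonus $\Gamma_h(s,a)=\sqrt{\iota/\max\{1,N_h(s,a)\}}$.

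The augmented state is $y=(s,x)\in\mathcal S\times\mathcal X$, with $x_1=0$ and $x_{h+1}=\min\{1,x_h+\lfloor Tr_h\rfloor/T\}$. Let $P_h(y'\mid y,a)$ be its true kernel. Let $\widehat P_h$ be the kernel obtained by drawing a uniform sample from the cell, with $\widehat P_h=0$ on empty cells.

For $b\in\mathcal X$, put $U_b(y)=[u(x-b)-u(-b)]/L\in[0,1]$ and
$$W^b_{H+1}=U_b,\qquad W_h^b(y)=\max\Big\{0,\ \max_a\big[\widehat P_hW^b_{h+1}(y,a)-\Gamma_h(s,a)\big]\Big\}.\tag{1}$$

The score comes from a linear program in flows $f_h(y,a)\ge0$. Write $f_h(s,a)=\sum_xf_h((s,x),a)$, $p_1=\delta_{y_1}$ and $p_{h+1}=f_h\widehat P_h$. Define
$$\begin{aligned}F(b)=\max_f\quad&\langle p_{H+1},U_b\rangle-\sum_{h,s,a}f_h(s,a)\Gamma_h(s,a)\\ \text{subject to}\quad&\textstyle\sum_af_h(y,a)\le p_h(y),\qquad f_h(s,a)\le cN_h(s,a).\end{aligned}\tag{2}$$
Thus flow may be discarded, and each observed transition carries at most $c$ units.

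> **Algorithm 1: Capacitated Pessimistic Value Iteration**
>
> **Input:** $K$ trajectories, a coverage bound $C$, and a slack $\eta\ge0$.
> 1. For each $b\in\mathcal X$, compute (1) and its greedy policy $\pi^b$.
> 2. For each $b\in\mathcal X$, solve (2) and set $G(b)=b+u(-b)+LF(b)$.
> 3. Set $t=\eta(K-T)/T$ and $\widehat b=\min\{b\in\mathcal X:G(b)\ge\max G-t\}$.
>
> **Return:** $\widehat\pi=\pi^{\widehat b}$.

**Theoretical Result.** Let $\varepsilon_T=9LH^2\sqrt{CD\iota/T}$.

**Theorem 6.** Let $T\ge H$ be a power of two. On every instance in $\mathfrak M(C,D)$, Algorithm 1 satisfies the following.

(a) With $\eta=0$, $\rho(\bar\nu_K)\ge\Psi_u(z^*)-L\varepsilon_T$ for every $K\in[T,2T)$.

(b) With $\eta=2L(Hc)^{1/4}$,
$$\overline{\mathrm{SubOpt}}_T\le5L\Big(\frac{CH^2}{T}\Big)^{1/4}+\varepsilon_T .$$

The leading term in (b) contains no dependence on $|\mathcal S|$, $|\mathcal A|$ or $D$. The size of the MDP affects the bias of the score, but agreement between runs depends only on its variance.

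A simpler variant converges along all sample sizes, although not uniformly over instances.

**Proposition 7.** In Algorithm 1, replace $F(b)$ by $W_1^b(y_1)$ and take $t=T^{-1/4}$. Then $\mathrm{SubOpt}_K\to0$ on every fixed instance with finite concentrability.

## 4 Information-Theoretic Lower Bounds

Our main theorem says that no algorithm improves on the frontier.

**Theorem 8.** Let $C\ge2$ and $D\ge1$. For every algorithm, every $K$ and every $z\in[0,1]$,
$$\inf\big\{\rho(\bar\nu_K):\text{instances in }\mathfrak M(C,D)\text{ with }z^*=z\big\}\le\Psi_u(z).$$
Consequently, with $T\ge H$ as in Section 3,
$$\gamma_u\ \le\ \inf_{\rm Alg}\ \sup_{\mathfrak M(C,D)}\mathrm{SubOpt}_K\ \le\ \gamma_u+L\varepsilon_T .$$

The hard instances are two-armed bandits with a uniform behavior policy. The lower bound also holds for learners that sample adaptively and stop at any almost surely finite time.

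By Proposition 5, uniform consistency is possible exactly for the mean and the entropic risk. For CVaR at level $0.05$, the limit is about $0.244$. In terms of the cost $1-R$, the ratio of delivered CVaR to optimal CVaR is
$$\frac{1-\Psi_u(z)}{1-z}=1+\frac{(1-\alpha)z}{1-\alpha+\alpha z},$$
which increases to $2-\alpha$ as $z\to1$. So $2-\alpha$ is the best cost ratio that can be guaranteed with unlimited data.

The result extends beyond OCEs.

**Theorem 9.** Let $\varrho:\mathcal P\to\mathbb R$ be $W_1$-continuous and monotone under stochastic dominance. Let $\mathcal R_{m,K}$ be its minimax combined suboptimality over $m$-armed bandits with uniform behavior. Then
$$\sup_m\lim_{K\to\infty}\mathcal R_{m,K}=\sup\Big\{\min_a\varrho(\nu_a)-\varrho\Big(\sum_a\lambda_a\nu_a\Big)\Big\},$$
where the last supremum is over all finite mixtures. In particular, $\varrho$ is uniformly learnable for every $m$ if and only if its superlevel sets are closed under mixing.

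The next theorem shows that both terms in Theorem 6(b) are needed.

**Theorem 10.** Suppose $\gamma_u>0$. There is $c_u>0$, depending only on $u$, such that the following hold.

(a) If $C\ge2$, $H\ge2$ and $1\le D\le|\mathcal S|$, then for every algorithm and every $T$,
$$\sup_{\mathfrak M(C,D)}\overline{\mathrm{SubOpt}}_T\ge c_u\min\Big\{1,\ \Big(\frac CT\Big)^{1/4}+\sqrt{\frac{CD}T}\Big\}.$$

(b) For every online algorithm and every $K$, there is a two-armed bandit on which
$$\sum_{k=1}^K\big[z^*-\rho(\mathrm{Law}(R_k))\big]\ge c_uK^{3/4},$$
where $R_k$ is the return in episode $k$.

The hard instance in Theorem 8 depends on $K$. Fixing the instance gives consistency, but it does not give a rate.

**Theorem 11.** Consider CVaR at a level $\alpha\in(0,1)$. For every algorithm and every sequence $a_K\to0$, there is a single instance with $|\mathcal S|=|\mathcal A|=H=2$ and concentrability at most $2$ on which $\mathrm{SubOpt}_K>a_K$ for infinitely many $K$.

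## 5 Function Approximation and Online Learning

**Algorithm.** The following reduction needs only a base learner that outputs a policy together with a budget in $[0,1]$. It makes no assumption on the state space.

> **Algorithm 2: Sorted Copies**
>
> Run $M$ independent copies of the base learner, and sort their outputs $(\pi_j,b_j)$ by budget.
>
> **Offline:** Train each copy on $T/M$ of the first $T$ trajectories, where $M$ divides $T$. At sample size $K\in[T,2T)$, return the policy of rank $1+(K\bmod M)$.
>
> **Online:** In each round, obtain one proposal from each copy. Play the $M$ proposals in sorted order, and give each episode back to the copy that proposed it.

**Theoretical Result.** Let $\zeta_M=(3+\sqrt{\log L})/\sqrt M$.

**Theorem 12.**

(a) Suppose the offline base learner satisfies $\mathbb E[z^*-J(\widehat\pi,\widehat b)]\le\epsilon(n)$ with $n$ trajectories. Then
$$\overline{\mathrm{SubOpt}}_T\le\epsilon(T/M)+\zeta_M .$$

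(b) Suppose the online base learner satisfies $\sum_{k\le n}\mathbb E[z^*-J(\pi_k,b_k)]\le\mathrm{Reg}(n)$. Then, for $K$ divisible by $M$,
$$\sum_{k=1}^K\big[z^*-\rho(\mathrm{Law}(R_k))\big]\le M\,\mathrm{Reg}(K/M)+K\zeta_M .$$

An offline rate $\sqrt{B/n}$ thus becomes $O((B/T)^{1/4})$ for fixed $u$, whatever complexity measure $B$ represents. In tabular MDPs, Algorithm 1 is better because its leading term contains only $C$.

Online, $\mathrm{Reg}(n)=\widetilde O(\sqrt n)$ and $M\approx\sqrt K$ give $\widetilde O(K^{3/4})$, which matches Theorem 10(b). The optimistic analysis of K. Wang et al. (2024) bounds the sum required in (b).

## 6 Theoretical Analysis

This section outlines the arguments. Complete proofs are in the appendix.

**Proof Sketch of Theorem 6.** Pessimism gives $G(b)\le J(\pi^b,b)$, and coverage gives a feasible flow with score close to $z^*$. Adding or deleting one transition changes the score by at most $L$ times the flow it carries. The Efron–Stein inequality then bounds the standard deviation by $\sigma=2L\sqrt{Hc}$. As $t$ sweeps through $[0,\eta)$, the chosen budget stays within $O(\sigma/\eta)$ of a deterministic value on average. Balancing $\eta$ against $L\sigma/\eta$ gives the fourth root.

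**Proof Sketch of Theorems 8 and 9.** Take good arms and a harmful vector $\lambda$ of mixing weights. An adversary degrades the arms that the learner selects too often, while keeping at least one arm intact. Selection probabilities are continuous in the instance, so this adjustment has a fixed point. There the delivered law is stochastically dominated by the $\lambda$-mixture.

**Proof Sketch of Theorems 10 and 11.** Move one arm through a tie, across a window of width $\eta$. A learner that does not switch arms loses order $\eta$. A learner that switches is undecided on a subinterval of width $\sqrt{C/T}$, where it loses a constant. This gives the fourth root again. In an MDP, history dependence provides a continuum of budgets, so ever smaller ties can be nested inside one instance.

**Proof Sketch of Theorem 12.** Sorting preserves the total conditional suboptimality. It also makes the budget of each rank concentrate near a fixed quantile.

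## 7 Conclusion

For combined risk, the mean and the entropic risk are the only OCEs that can be learned uniformly at a given sample size. Every other OCE has an exactly determined loss that no amount of data removes. Averaging over sample sizes restores learning at the rate $T^{-1/4}$, with a leading term independent of the size of the MDP.

We have not optimized the dependence on $H$ and $L$. Algorithm 1 takes $C$ as an input, and Theorem 11 is proved only for CVaR.

---

# Appendix

## A Discussions of the Mixing Defect

### A.1 Auxiliary Properties

**Lemma 13.** For a random pair $(\widehat\pi,\widehat b)$ and a constant $\bar b\in[0,1]$,
$$z^*-\rho(\mathbb E\nu^{\widehat\pi})\le\mathbb E[z^*-J(\widehat\pi,\widehat b)]+\mathbb E(\widehat b-\bar b)_++L\,\mathbb E(\bar b-\widehat b)_+ .$$

*Proof.* We have $\rho(\mathbb E\nu^{\widehat\pi})\ge\mathbb EJ(\widehat\pi,\bar b)$. Now use the slope bounds in Property 2(3). ∎

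**Lemma 14.** For a random law $\nu$ and $z\in[0,1]$,
$$\rho(\mathbb E\nu)\ge\Psi_u(z)-L\,\mathbb E(z-\rho(\nu))_+ .$$

*Proof.* Let $b$ attain $\Psi_u(z)$. If $\rho(\nu)\ge z$, then $\phi_\nu(b)\ge\Psi_u(z)$.

Otherwise put $\Delta=z-\rho(\nu)$ and $\theta=\Delta/(1-\rho(\nu))$. For $X\sim\nu$, let $X^+=(1-\theta)X+\theta$. By concavity, $X^+$ has OCE at least $z$. Also $\mathbb E|X^+-X|=\theta(1-\mathbb EX)\le\Delta$. Hence $\phi_\nu(b)\ge\Psi_u(z)-L\Delta$. Take expectations over $\nu$. ∎

**Lemma 15.** If $v>\Psi_u(z)$, there are laws $\nu_1,\nu_2$, each of OCE exactly $z$, with a mixture of OCE less than $v$.

*Proof.* Consider the compact intervals $\{b\in[0,1]:\phi_\nu(b)\ge v\}$, indexed by the laws with $\rho(\nu)\ge z$. Their intersection is empty, so two of them have empty intersection. For those two laws, $\max_b\min\{\phi_{\nu_1}(b),\phi_{\nu_2}(b)\}<v$.

Both functions are concave, so the minimax theorem gives $\lambda$ with $\rho(\lambda\nu_1+(1-\lambda)\nu_2)<v$. Finally, mix each $\nu_a$ with $\delta_0$ until its OCE equals $z$. This can only lower the mixture. ∎

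### A.2 Proof of Proposition 5

The mean and the entropic risk have superlevel sets closed under mixing. Lemma 15 therefore gives $\gamma_u=0$ for them.

Conversely, suppose $\gamma_u=0$, and let $b(z)$ attain $\Psi_u(z)=z$. Then $b(z)$ is an optimal budget for *every* law of OCE $z$. Let $I=\{t:u(t)=t\}$, an interval containing $0$, and let $\ell$ be its length.

*Case $\ell>0$.* If the support of $X$ has diameter at most $\ell$, its OCE equals its mean. A budget $b$ is then optimal only if $X-b\in I$ almost surely.

Every $x\in[0,1]$ with $|x-1/2|<\ell$ is an atom of such a law with mean $1/2$. All these points therefore lie in $b(1/2)+I$, which gives $\min\{2\ell,1\}\le\ell$. Hence $\ell\ge1$, and the OCE is the mean on $\mathcal P$.

*Case $\ell=0$.* The law $\delta_z$ forces $b(z)=z$. So for every $X\sim\nu$, the budget $\rho(\nu)$ is optimal and
$$\mathbb E\,u(X-\rho(\nu))=0.\tag{3}$$
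The utility is positive on $(0,\infty)$. Otherwise it vanishes there, and (3) gives OCE zero to every Bernoulli$(q)$ law with $q<1$. But that OCE is at least $1-L(1-q)$, which is positive for $q$ near $1$.

Take differentiability points $x<0<y$ of $u$ with $y-x\le1$. Choose $q\in(0,1)$ with $qu(x)+(1-q)u(y)=0$. Let $X=0$ with probability $q$, and $X=y-x$ otherwise.

The map $b\mapsto\mathbb Eu(X-b)$ is strictly decreasing on $[0,1]$ and vanishes at $-x$. By (3), $-x$ is the OCE of $X$, and hence an optimal budget. The first-order condition is $qu'(x)+(1-q)u'(y)=1$. Therefore
$$\frac{u'(x)-1}{u(x)}=\frac{u'(y)-1}{u(y)} .$$
Any two admissible values of $x$ share an admissible $y$, and conversely. So the ratio equals a constant $-\beta$ almost everywhere on $(-1,1)$. Solving $u'=1-\beta u$ gives $u(t)=(1-e^{-\beta t})/\beta$, where $\beta>0$ because $u(t)<t$ for $t\ne0$. This is the entropic utility.

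*CVaR.* Two laws of OCE $z$ are $\delta_z$ and the Bernoulli law with failure probability $\alpha(1-z)$. Their functions $\phi$ are $b-(b-z)_+/\alpha$ and $bz$. These cross at $b_z=z/(1-\alpha+\alpha z)\in[z,1]$, which gives $\Psi_u(z)\le zb_z$.

For the reverse inequality, let $\rho(\nu)\ge z$ with optimal budget $b'$. Since $\phi_\nu(b')\le b'$, we have $b'\in[z,1]$.

- If $b'\ge b_z$, concavity and $\phi_\nu(0)=0$ give $\phi_\nu(b_z)\ge zb_z$.
- If $b'<b_z$, the slope bound gives $\phi_\nu(b_z)\ge z-(1/\alpha-1)(b_z-z)=zb_z$.

Thus $\Psi_u(z)=zb_z$. With $a=\sqrt{1-\alpha}$, Cauchy–Schwarz gives
$$z-\Psi_u(z)=\frac{a^2}{a^2/z+1/(1-z)}\le\frac{a^2}{(1+a)^2},$$
with equality at $z=a/(1+a)$.

*Mean–variance.* Here $\phi_\nu(b)=\rho(\nu)-\kappa(\mathbb EX-b)^2$. By mixing with $\delta_0$, the infimum defining $\Psi_u(z)$ can be restricted to laws with $\rho(\nu)=z$. Their means lie in $[z,q]$, where $q-\kappa q(1-q)=z$. The endpoints are attained by $\delta_z$ and Bernoulli$(q)$. Hence
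$$z-\Psi_u(z)=\kappa(q-z)^2/4=\kappa^3q^2(1-q)^2/4,$$
whose maximum is $\kappa^3/64$. ∎

## B Proofs for Section 3

### B.1 Lemmas for Theorem 6

**Lemma 16 (Pessimism).** With probability at least $1-1/T$, for all $b\in\mathcal X$,
$$G(b)\le b+u(-b)+LW_1^b(y_1)\le J(\pi^b,b).$$
Moreover, $G(b)\le J(\pi^b,b)+L$ always.

*Proof.* For a feasible flow, (1) and $W_h^b\ge0$ give
$$\langle p_h,W_h^b\rangle\ge\langle p_{h+1},W_{h+1}^b\rangle-\sum_{s,a}f_h(s,a)\Gamma_h(s,a).$$
Summing over $h$ yields $F(b)\le W_1^b(y_1)$.

The function $W_{h+1}^b$ takes values in $[0,1]$ and is independent of fold $h$. Let $\mathcal E$ be the event that
$$|(\widehat P_h-P_h)W_{h+1}^b(y,a)|\le\Gamma_h(s,a)\quad\text{for all }h,y,a,b.$$
By Hoeffding's inequality, $\mathcal E$ fails with probability at most $2H|\mathcal S||\mathcal A|(T+1)^2e^{-2\iota}\le1/T$.

On $\mathcal E$, backward induction gives $W_1^b(y_1)\le\mathbb E_{\pi^b}U_b(y_{H+1})$. Since $x_{H+1}\le R$, the first claim follows. The second holds because $F(b)\le1$ and $J(\pi^b,b)\ge b+u(-b)$. ∎

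**Lemma 17 (Coverage).** On $\mathfrak M(C,D)$,
$$\mathbb E\max_bG(b)\ge z^*-\frac{L(H+1)}T-LH\sqrt{cD}\,\big(\sqrt H+1+\sqrt\iota\big).$$

*Proof.* Write $d_h^*=d_h^{\pi^*}$. Define $\tilde\pi_h(a\mid y)=\Pr_{\pi^*}(a_h=a\mid y_h=y)$, arbitrarily on null events. By induction on $h$, this policy gives $(y_h,a_h)$ and $y_{H+1}$ the same laws as $\pi^*$ does.

We build a feasible flow forward in time. Let the demand be $g_h(y,a)=p_h(y)\tilde\pi_h(a\mid y)$. In each cell, scale it by a common factor to obtain $f_h$ with $f_h(s,a)=\min\{g_h(s,a),cN_h(s,a)\}$.

*Fluctuation of the demand.* Let $\mathcal F_h$ be generated by the folds before $h$ and the state–action pairs of fold $h$. Then $f_h$ is $\mathcal F_h$-measurable. Sample $j$ of fold $h$ carries flow $w_j=f_h(s_j,a_j)/N_h(s_j,a_j)\le c$, and $\sum_jw_j\le1$. We can write
$$p_{h+1}=f_hP_h+\xi_h,\qquad\xi_h=\sum_jw_j\big(e_j-\mathbb E[e_j\mid\mathcal F_h]\big).$$
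Here $e_j$ is the probability vector describing where sample $j$ sends its flow. These vectors are independent given $\mathcal F_h$.

Let $Q_{k,h}$ be the true kernel from $y_k$ to $(s_h,a_h)$ under $\tilde\pi$. Since $f_k\le g_k$, iteration gives, coordinatewise in $(s,a)$,
$$g_h\le d_h^*+\Xi_h,\qquad\Xi_h=\sum_{k<h}\xi_kQ_{k+1,h}.$$
The summands are martingale differences. Each has expected squared Euclidean norm at most $\mathbb E\sum_jw_j^2\le c$, so $\mathbb E\|\Xi_h\|_2^2\le Hc$. Also $\mathbb Eg_h\le d_h^*$, so $g_h$ is almost surely supported in $\operatorname{supp}d_h^*$.

*Discarded flow.* The count $N_h(s,a)$ stochastically dominates a Binomial$(n,d_h^*(s,a)/C)$ variable. That variable, multiplied by $c$, has mean $d_h^*(s,a)$ and variance at most $cd_h^*(s,a)$. The expected flow discarded at step $h$ is therefore at most
$$\sum_{\operatorname{supp}d_h^*}\Big(\mathbb E|\Xi_h|+\mathbb E(d_h^*-cN_h)_+\Big)\le\sqrt{DHc}+\sqrt{Dc}.$$

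*Value of the flow.* Let $V_h\in[0,1]$ be the true value of $\tilde\pi$ for the payoff $U_b$. Then $\mathbb E\langle p_h,V_h\rangle-\mathbb E\langle p_{h+1},V_{h+1}\rangle$ is at most the expected flow discarded at step $h$. The bonus paid at step $h$ is at most $\sum_{s,a}\sqrt{\iota cf_h(s,a)}\le\sqrt{\iota cD}$. Hence
$$\mathbb EF(b)\ge\mathbb E_{\pi^*}U_b(y_{H+1})-H\sqrt{cD}\,\big(\sqrt H+1+\sqrt\iota\big).$$
Choose $b\in\mathcal X$ within $1/T$ of an optimal budget for $\pi^*$, and use $x_{H+1}\ge R-H/T$. ∎

**Lemma 18 (Variance).** For each $b\in\mathcal X$, the running maximum $\Phi(b)=\max_{b'\le b}G(b')$ has variance at most $4L^2Hc$.

*Proof.* Let $Z=\Phi(b)$, a function of $nH$ independent transitions. Let $Z_{-j}$ be its value after deleting transition $j$, with $c$ and $\iota$ unchanged.

View a flow as a particle. At $y$ it takes action $a$ with probability $f_h(y,a)/p_h(y)$, and it stops with the remaining probability. After acting, it follows a uniform sample from the cell.

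*Deleting a sample.* Fix a budget and a flow attaining $Z$, with per-sample flows $w_j$. Stop the particle just before it would use sample $j$. The resulting flow is feasible for the reduced data and loses at most $w_j$ in terminal payoff.

If the cell of $j$ had count $N$, its bonus payment falls from $w_j\sqrt{\iota N}$ to $w_j\sqrt{\iota(N-1)}$. No other payment rises. Thus $Z-Z_{-j}\le Lw_j$, and $\sum_jw_j^2\le Hc$.

*Adding a sample.* Let $j$ belong to fold $h$. Fix a budget and a flow $f'$ attaining $Z_{-j}$, chosen using only the reduced data. We may assume that $f'$ avoids cells with count at most $\iota$. Indeed, stopping there loses at most $1$ per unit of flow and saves a bonus of at least $1$.

Run this particle on the full data, and stop it after it uses sample $j$. If $h=H$, it simply collects a nonnegative payoff. The new flow is feasible and pays no more bonus. Writing $N'$ for the reduced counts at step $h$, we obtain
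$$Z_{-j}-Z\le L\,v(s_j,a_j),\qquad v(s,a)=\frac{f'_h(s,a)}{N'(s,a)+1}\le\min\{c,1\}.$$

The pair $(s_j,a_j)$ has law $d_h^\mu$ and is independent of $v$. So $n\,\mathbb Ev(s_j,a_j)^2=\mathbb E\sum_{s,a}nd_h^\mu v^2$. We split this sum into two parts.

- A cell with $N'+1\ge nd_h^\mu/2$ contributes at most $2cf'_h(s,a)$. These cells contribute at most $2c$ in total.
- Any other cell with $v>0$ satisfies $\iota<N'<(n-1)d_h^\mu/2$. By the Chernoff bound, this has probability at most $e^{-\iota/4}\le1/n$. Since $v^2\le c$, these cells contribute at most $c$ in expectation.

Thus the terms $\mathbb Ev(s_j,a_j)^2$ sum to at most $3c$ per fold. The Efron–Stein inequality gives $\operatorname{Var}Z\le L^2(Hc+3Hc)$. ∎

### B.2 Proof of Theorem 6

We have $c\le2CH/T$ and $\sqrt H+1+\sqrt\iota\le3\sqrt{H\iota}$. Lemmas 16 and 17 therefore give
$$\mathbb E[z^*-J(\widehat\pi,\widehat b)]\le t+\varepsilon_T-L/T.\tag{4}$$
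Part (a) follows from (4) and Lemma 14 with $z=z^*$.

For (b), the function $G$ is the same for all $K\in[T,2T)$. Put $\Delta(b)=\Phi(1)-\Phi(b)$, which is nonincreasing and vanishes at $1$. The budget chosen with slack $t$, and its deterministic counterpart, are
$$\widehat b_t=\tfrac1T\,\#\{b\in\mathcal X:\Delta(b)>t\},\qquad\bar b_t=\tfrac1T\,\#\{b\in\mathcal X:\mathbb E\Delta(b)>t\}.$$
For each $b<1$, the two conditions disagree for at most $1+T|\Delta(b)-\mathbb E\Delta(b)|/\eta$ of the slacks $t_i=\eta i/T$. Lemma 18 gives $\mathbb E|\Delta(b)-\mathbb E\Delta(b)|\le4L\sqrt{Hc}$. Hence
$$\frac1T\sum_{i=0}^{T-1}\mathbb E|\widehat b_{t_i}-\bar b_{t_i}|\le\frac{4L\sqrt{Hc}}\eta+\frac1T .$$
Lemma 13 and (4) now yield
$$\overline{\mathrm{SubOpt}}_T\le\eta+\frac{4L^2\sqrt{Hc}}\eta+\varepsilon_T=4L(Hc)^{1/4}+\varepsilon_T .$$
Finally, use $Hc\le2CH^2/T$. ∎

### B.3 Proof of Proposition 7

Run recursion (1) with the true kernels, unrounded rewards and no bonus, allowing only actions with $d_h^\mu(s,a)>0$. Let $G^\mu(b)$ be the resulting score. It is continuous in $b$ and at most $z^*$. It attains $z^*$ because $\pi^*$ uses only allowed actions. Let $b^\circ$ be its smallest maximizer.

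These value functions are $1$-Lipschitz in $x$. On the event $\mathcal E$ from Lemma 16, backward induction gives
$$\max_{b\in\mathcal X}|G(b)-G^\mu(b)|\le LH\Big(\frac1T+2\max_{h,s,a:\,d_h^\mu(s,a)>0}\Gamma_h(s,a)\Big).$$
For a fixed instance, the right side is $o(T^{-1/4})$ in probability.

Fix $\epsilon>0$. With probability tending to one, the grid point nearest $b^\circ$ passes the test in step 3, and no point below $b^\circ-\epsilon$ passes it. Thus $\widehat b\to b^\circ$ in probability. By Lemma 16, also $J(\widehat\pi,\widehat b)\to z^*$ in probability. Both variables are bounded, so Lemma 13 with $\bar b=b^\circ$ completes the proof. ∎

## C Proofs for Section 4

We embed a two-armed bandit in an MDP by moving, after the first step, to one state with zero rewards. Any further actions are copies of action 2. The behavior policy uses the same action probabilities at every step.

### C.1 A Lemma for Theorems 8 and 9

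**Lemma 19.** Fix $\nu_1,\dots,\nu_m\in\mathcal P$ and a probability vector $\lambda$. For $t\in[0,1]^m$, let $\mathcal B_t$ be the bandit whose arm $a$ has law $t_a\nu_a+(1-t_a)\delta_0$.

Consider any learner that stops sampling almost surely on each $\mathcal B_t$. There is a $t$ with $\max_at_a=1$ for which its delivered law is stochastically dominated by $\sum_a\lambda_a\nu_a$.

*Proof.* For $q$ in the probability simplex, set $t_a=q_a/\max_{a'}q_{a'}$. Let $w_a(q)$ be the probability that the learner deploys arm $a$ on $\mathcal B_t$.

With a bounded number of samples, the law of the data is continuous in total variation, so $w_a$ is continuous. With an almost surely finite number, $w_a$ is an increasing limit of continuous functions and is thus lower semicontinuous. Since $\sum_aw_a=1$, each $w_a$ is again continuous.

Let $\Pi$ be Euclidean projection onto the simplex. By Brouwer's theorem, the map $q\mapsto\Pi(q+\lambda-w(q))$ has a fixed point $q$. There,
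$$\langle\lambda-w(q),\,q'-q\rangle\le0\quad\text{for every }q'\text{ in the simplex}.$$
So $q$ is supported on the largest coordinates of $\lambda-w(q)$. The coordinates of this vector sum to zero, so the largest are nonnegative. It follows that $w_at_a\le\lambda_a$ for every $a$.

The delivered law is $\sum_aw_at_a\nu_a+(1-\sum_aw_at_a)\delta_0$. It is obtained from $\sum_a\lambda_a\nu_a$ by moving mass to $0$. ∎

### C.2 Proof of Theorem 8

Fix $v>\Psi_u(z)$. Apply Lemma 19 to the two laws and the mixture from Lemma 15, with uniform behavior on the two arms.

In the resulting instance, one arm has OCE $z$ and the other has OCE at most $z$. By convexity, $z^*=z$, and the instance lies in $\mathfrak M(2,1)$. Its delivered law has OCE less than $v$. Let $v\downarrow\Psi_u(z)$.

Taking the supremum over $z$ gives the minimax lower bound. The upper bound is Theorem 6(a). ∎

### C.3 Proof of Theorem 9

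Call the right side $\gamma$. The limit exists because a learner may discard data. Lemma 19 gives $\mathcal R_{m,K}\ge\min_a\varrho(\nu_a)-\varrho(\sum_a\lambda_a\nu_a)$ for every mixture of $m$ laws, which proves one inequality.

For the other, fix $m$. Since $\mathcal P$ is compact, $\varrho$ is uniformly continuous. Let $\widehat\nu_a$ be the empirical law of arm $a$. Choose action probabilities $\widehat w$ maximizing $\varrho(\sum_aw_a\widehat\nu_a)$ over a finite net of the simplex whose mesh tends to zero.

Empirical laws converge in $W_1$ uniformly over instances. So with probability $1-o(1)$, the policy $\widehat w$ is $o(1)$-optimal, again uniformly. The delivered law is therefore within $o(1)$ of a finite mixture of $o(1)$-optimal laws. Its suboptimality is at most $\gamma+o(1)$. ∎

### C.4 Proof of Theorem 10

*A tied pair.* By Lemma 15, some two laws have a mixture strictly worse than both. By continuity, we may take them finitely supported, with atoms at $0$ and $1$. Mix the better one with $\delta_0$ until they tie. We obtain $\nu_1,\nu_2$ with a common OCE $z>0$, atoms at $0$ and $1$, and a strictly worse mixture.

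Put $\nu^\theta=\nu_1+\theta(\delta_1-\delta_0)$ and
$$j_\theta(w)=w\rho(\nu^\theta)+(1-w)z-\rho\big(w\nu^\theta+(1-w)\nu_2\big)\ge0 .$$
The function $j_0$ is concave and not identically zero, so it is positive on $(0,1)$. Choose $\theta_0,g>0$ so that the following hold whenever $|\theta|\le\theta_0$:

- $\nu^\theta$ has mass at least $\theta_0$ at both $0$ and $1$;
- $\rho(\nu^\theta)\ge z/2$;
- $j_\theta\ge g$ on $[1/4,3/4]$.

By Property 2(4), $\rho(\nu^\theta)-z$ has the sign of $\theta$ and magnitude at least $z|\theta|/2$.

*The fourth-root term.* Let the arms be $\nu^\theta$ and $\nu_2$, and let the behavior policy play the first with probability $1/C$. These instances lie in $\mathfrak M(C,1)$. Fix $K\le2T$, and let $w(\theta)$ be the probability of deploying the first arm. Then
$$\mathrm{SubOpt}_K\ge j_\theta(w(\theta))+\frac{z|\theta|}2\Pr(\text{the worse arm is deployed}).$$
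We have $\mathrm{KL}(\nu^\theta\|\nu^{\theta'})\le2(\theta-\theta')^2/\theta_0$. By Pinsker's inequality, $w$ is $\Lambda$-Lipschitz with $\Lambda=\sqrt{2T/(C\theta_0)}$.

Draw $\theta$ uniformly from $[-\eta,\eta]$, where $\eta=\min\{\theta_0,\Lambda^{-1/2}\}$. There are two cases.

- If $w$ never equals $1/2$ on this interval, it favors the worse arm on one half of it. The expected suboptimality is at least $z\eta/16$.
- Otherwise $w\in[1/4,3/4]$ on a subinterval of length $\min\{\eta,1/(4\Lambda)\}$. The expected suboptimality is at least $g\min\{1/2,\,1/(8\Lambda\eta)\}$.

Both bounds are at least a $u$-dependent constant times $\min\{1,(C/T)^{1/4}\}$. The prior is the same for all $K\le2T$, so the bound holds for the average over sample sizes.

An online learner can be simulated for $K$ episodes from $K$ samples of the first arm. The same argument, with $C=1$ and $T=K$, applies to each episode. Summing over episodes proves (b).

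*The square-root term.* This is the standard Assouad argument. The first step leads uniformly to one of $D$ states. In state $i$, action 1 pays Bernoulli$(q+\sigma_i\Delta)$ and action 2 pays Bernoulli$(q)$, where
$$\sigma\in\{\pm1\}^D,\qquad q=1-\frac1{4L},\qquad\Delta=\min\Big\{\frac1{8L},\sqrt{\frac{CD}{256LT}}\Big\}.$$
All other rewards are zero. The behavior policy plays action 1 with probability $1/C$ and action 2 otherwise.

Flipping $\sigma_i$ changes the law of the data by KL divergence at most $128LT\Delta^2/(CD)\le1/2$. Under a uniform $\sigma$, the learner therefore errs in each state with probability at least $1/4$.

Every delivered law is Bernoulli with parameter at least $1-3/(8L)$, so its OCE is at least $1/2$. By Property 2(4), the expected suboptimality is at least $\Delta/8$. Taking the larger of the two lower bounds proves (a). ∎

### C.5 Proof of Theorem 11

*The instances.* Put $p=\min\{\alpha,1-\alpha\}$. Let $f=4+g''$ be a density on $[0,1/4]$, where $g$ is smooth, is compactly supported in $(0,1/4)$, and satisfies $|g''|\le2$. The first step ignores the action and has four outcomes.

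| Probability | First reward | Next state |
|---|---|---|
| $p$ | $x\sim f$ | decision |
| $\alpha-p$ | $0$ | terminal |
| $p/2$ | uniform on $[1/2,3/4]$ | terminal |
| $1-\alpha-p/2$ | $1$ | terminal |

The terminal state pays nothing. In the decision state, the safe action pays $1/4$, and the risky action pays $0$ or $3/4$ with equal probability. The behavior policy is uniform, so the concentrability is at most $2$.

Under every policy, $\Pr(R<1/2)\le\alpha\le\Pr(R\le3/4)$. Hence every delivered law has an optimal budget of the form $b=1/2+\tau$ with $\tau\in[0,1/4]$.

Given $x$, the expected shortfall $\mathbb E(b-R)_+$ is $1/4+\tau-x$ for the safe action and $1/4+(\tau-x)/2$ for the risky one. Let $q(x)$ be the overall probability of deploying the risky action after reward $x$, and let $e_\tau(x)=|q(x)-\mathbb I\{x<\tau\}|$. Summing over the four outcomes gives
$$\phi_{\bar\nu_K}(1/2+\tau)=\text{const}+\frac p{2\alpha}\Big[g(\tau)-\int|\tau-x|\,e_\tau(x)f(x)\,dx\Big],$$
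where the constant depends on neither $\tau$ nor the policy.

Let $\bar q=\int_0^{1/4}q$. Then $\int e_\tau\ge|\bar q-\tau|$. Since $0\le e_\tau\le1$, we also have $\int|\tau-x|e_\tau\ge(\int e_\tau)^2/4$. Using $f\ge2$,
$$\mathrm{SubOpt}_K\ge\frac p{2\alpha}\min_\tau\Big\{\max g-g(\tau)+\tfrac12(\bar q-\tau)^2\Big\}.\tag{5}$$
For fixed $K$, both $\bar q$ and $\mathrm{SubOpt}_K$ are continuous in $f\in L^1$.

*One stage.* Suppose $g$ equals its maximum throughout an interval $I\subset(0,1/4)$. Take smooth flat-topped bumps $\psi_1,\psi_2\ge0$ of a common height $\delta>0$, with $|\psi_a''|\le2$. Support them in the first and last thirds of $I$. Consider the path of functions $g+t_1\psi_1+t_2\psi_2$, where $t\in[0,1]^2$ and $\max\{t_1,t_2\}=1$.

Let $\omega=\min\{\delta,|I|^2/72\}$. If the minimum in (5) is below $\omega$, the minimizing $\tau$ lies in the support of a bump with $t_a>0$, and $|\bar q-\tau|<|I|/6$.

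Suppose this held along the whole path. Then $\bar q$ would lie left of the midpoint of $I$ at $t=(1,0)$, lie right of it at $t=(0,1)$, and never equal it. This contradicts continuity. So for every $K$, some point of the path has $\mathrm{SubOpt}_K\ge p\omega/(2\alpha)$.

*Nesting.* Start from $g=0$. At stage $j$, choose $K_j>K_{j-1}$ with $a_{K_j}<p\omega/(2\alpha)$ for the current $\omega$. Move to a point of the path where $\mathrm{SubOpt}_{K_j}>a_{K_j}$.

Choose the next interval inside the flat top of a bump with $t_a=1$. All later changes to $f$ lie in this interval and have total size at most $2$ pointwise. By continuity, we can make the interval so short that these changes preserve the strict inequality at $K_j$.

The densities converge in $L^1$. The limiting instance satisfies $\mathrm{SubOpt}_{K_j}>a_{K_j}$ for every $j$. ∎

## D Proofs for Section 5

**Proof of Theorem 12.** Let $(\pi_j,b_j)$, $j\le M$, be independent and identically distributed. Let $Q$ and $\widehat Q$ be the true and empirical distribution functions of the budgets. Put $\tau=\sqrt{(\log L)/(2M)}$. The budget of rank $i$, and a deterministic reference for it, are
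$$b_{(i)}=\int_0^1\mathbb I\{\widehat Q(x)<i/M\}\,dx,\qquad\bar b_i=\int_0^1\mathbb I\{Q(x)+\tau<i/M\}\,dx .$$
Since $\widehat Q$ takes values that are multiples of $1/M$,
$$\frac1M\sum_i\mathbb E(b_{(i)}-\bar b_i)_+\le\int_0^1\mathbb E(Q+\tau-\widehat Q)_+\,dx\le\tau+\frac1{2\sqrt M}.$$
By Hoeffding's inequality,
$$\begin{aligned}\frac1M\sum_i\mathbb E(\bar b_i-b_{(i)})_+&\le\int_0^1\Big[\mathbb E(\widehat Q-Q-\tau)_++\frac{\Pr(\widehat Q>Q+\tau)}M\Big]dx\\&\le\frac1L\Big(\sqrt{\frac\pi{8M}}+\frac1M\Big).\end{aligned}$$
Apply Lemma 13 at each rank. Sorting leaves $\sum_jJ(\pi_j,b_j)$ unchanged, so
$$\frac1M\sum_i\big[z^*-\rho(\mathbb E\nu^{\pi_{(i)}})\big]\le\mathbb E[z^*-J(\pi_1,b_1)]+\zeta_M .\tag{6}$$

Offline, each rank is used equally often as $K$ ranges over $[T,2T)$, which proves (a).

Online, each copy receives a fresh episode of its own proposal, whatever the order of play. The copies therefore remain independent and identically distributed. Multiplying (6) by $M$ and summing over the $K/M$ rounds proves (b). ∎

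## E Other Supporting Lemmas

We use the following standard inequalities (Boucheron et al., 2013).

- **Efron–Stein.** If $Z$ is a square-integrable function of independent variables, and $Z_{-j}$ is any function of all but the $j$th, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_{-j})^2$.
- **Hoeffding.** The mean of $N$ independent $[0,1]$-valued variables exceeds its expectation by $t$ with probability at most $e^{-2Nt^2}$.
- **Chernoff.** A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.
- **Pinsker.** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
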